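\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TCB}{T_{\mathrm{CB}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\n}{\mathsf{n}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Conditional Brenier maps via random trees:\\
Polynomial-time computation for\\ smooth perturbations of a Gaussian}
\author{Claude}
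\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional Brenier map turns Gaussian noise into posterior samples at least quadratic cost. Computing it means solving a Monge--Amp\`ere equation in the dimension $d$ of the parameter. We consider posteriors proportional to $e^{-f}\gamma$, where $\gamma$ is the standard Gaussian and the first five derivatives of $f$ are bounded by $L$ in Hilbert--Schmidt norm. The bound $L$ is fixed but arbitrary, and log-concavity is not assumed. We give a randomized algorithm that evaluates the unregularized map at any point, with root mean square error $\eta$, using $\eta^{-C(L)}$ evaluations of $(f,\nabla f)$ and $d\,\eta^{-C(L)}$ real operations. On the same class, deterministic algorithms need exponentially many evaluations in $d$ to reach a small fixed error. The proof shows that the inverse map is holomorphic in the inverse temperature on a dimension-free domain, and that its Taylor coefficients can be sampled with dimension-free variance. When $f$ is unknown but lies in a known ball of a suitable kernel space, we obtain an estimator from $n$ joint samples that has risk $O(n^{-1/2})$, uniformly in $d$, and polynomial running time. The exponent $C(L)$ is very large, so these are complexity results and not yet a practical method.
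\end{abstract}

\section{Introduction}

Let $(X,Y)\sim\mu$, where $X\sim\mu_1$ is an observation and $Y\in\R^d$ is a parameter. Conditional simulation asks for draws from the law $\mu_{2|1}(\cdot|x)$ of $Y$ given $X=x$. We describe this law relative to the standard Gaussian measure $\gamma$ on $\R^d$:
\begin{equation}\label{eq:model}
\mu_{2|1}(\mathrm{d}y|x)\propto e^{-f(x,y)}\,\gamma(\mathrm{d}y).
\end{equation}
If $\gamma$ is the prior, then $f$ is the negative log-likelihood.

\paragraph{Conditional Brenier maps.}
For $f\colon\R^d\to\R$, let $\mu^f$ be the probability measure proportional to $e^{-f}\gamma$. Let $T^f$ be the optimal transport map from $\gamma$ to $\mu^f$ for the squared Euclidean cost, and let $S^f$ be its inverse. With the source $\rho=\mu_1\otimes\gamma$, the conditional Brenier map is
\[
\TCB(x,z)=\bigl(x,\;T^{f(x,\cdot)}(z)\bigr).
\]
\citet{source} observe that estimators of this map mostly lack statistical and algorithmic guarantees. They propose an entropic estimator built on a rescaled cost, analyze the rescaling for Gaussian measures, and ask for a theory that reaches further.

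\paragraph{The computational obstacle.}
Beyond Gaussians, one difficulty remains even if $f$ is known and $x$ is fixed. The map solves a fully nonlinear equation in $d$ variables. Grids and matchings of point clouds need a number of points that is exponential in $d$. Monte Carlo methods avoid this for linear and semilinear equations, but here the nonlinearity acts on the Hessian. One could run $\log(1/\e>a)$ steps of an iteration and estimate the Hessian of each iterate by sampling. Each step then multiplies the cost by a power of $d/\eta$, and the total is not polynomial.

\subsection*{Main contributions}
Suppose that the derivatives of $f$ in $y$, of orders one to five, are bounded by a fixed $L$ in Hilbert--Schmidt norm. This covers, in whitened coordinates, Gaussian priors of bounded trace combined with log-likelihoods that have five bounded derivatives. We prove the following.
\begin{enumerate}
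\item The map can be evaluated at any point, to root mean square error $\eta$, with $\eta^{-C(L)}$ evaluations of $f$ and its gradient. This number does not depend on the dimension, and the remaining work is linear in $d$ (Theorem~\ref{thm:main}). We do not require $L$ to be small.
\item Randomness is necessary. Deterministic algorithms need $e^{cd}$ evaluations at a small fixed accuracy (Proposition~\ref{prop:lower}).
\item If only joint samples are available, and $f$ lies in a known ball of the kernel space of Section~\ref{sec:samples}, then $\TCB$ can be estimated in polynomial time with risk $O(n^{-1/2})$, uniformly in the dimension (Theorem~\ref{thm:stat}).
\end{enumerate}
To our knowledge, this is the first algorithm for Brenier maps that is polynomial in both the dimension and the accuracy on a non-parametric class with no smallness, product or low-dimensional structure.

\subsubsection*{Notation}
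We write $|\cdot|$ for the Euclidean norm of vectors and the Hilbert--Schmidt norm of matrices and tensors, and $\|g\|=\sup_y|g(y)|$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $L$ and may change from line to line. We write $\cC$ for the smooth functions whose derivatives of every positive order are bounded. An \emph{operation} is an arithmetic operation or elementary function on real numbers, or a draw of a scalar uniform or Gaussian variable.

\section{Background}

\subsection{The Monge--Amp\`ere equation}
By the theorem of \citet{brenier}, $S^f$ is the only gradient of a convex function that pushes $\mu^f$ to $\gamma$. Write $S^f=\id+\nabla u$. The change of variables formula reads
\begin{equation}\label{eq:MA}
\log\det(I+D^2u)-y\cdot\nabla u-\tfrac12|\nabla u|^2+f=\text{const}.
\end{equation}
Conversely, suppose that $u\in C^2$ solves \eqref{eq:MA} and that $I+D^2u$ is uniformly positive definite. Then $\id+\nabla u$ is a diffeomorphism and equals $S^f$. We always use the continuous versions of $S^f$ and $T^f$.

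Let $\cL_0=\Delta-y\cdot\nabla$. When $|D^2u|<1$, expanding the logarithm turns \eqref{eq:MA} into
\begin{equation}\label{eq:MAseries}
-\cL_0u=f-\tfrac12|\nabla u|^2+\sum_{m\ge2}\frac{(-1)^{m+1}}{m}\tr\bigl[(D^2u)^m\bigr]+\text{const}.
\end{equation}

\subsection{Gaussian calculus}
Let $G\sim\gamma$ and $g\in\cC$. Integrating the Ornstein--Uhlenbeck semigroup over time gives a solution $w$ of $-\cL_0w=g+\text{const}$. With $a=\sqrt{1-\sigma^2}$, its derivatives of order $q=1,2$ are
\begin{equation}\label{eq:green}
D^qw(y)=\int_0^1\sigma^q\,\E D^qg(ay+\sigma G)\,\nu_q(\mathrm{d}\sigma),
\qquad \nu_1=\frac{\mathrm{d}\sigma}{\sqrt{1-\sigma^2}},\quad \nu_2=\frac{\mathrm{d}\sigma}{\sigma}.
\end{equation}
Both measures give mass at most $2$ to each interval $(2^{-p-1},2^{-p}]$, $p\ge0$.

Let $\Pi_i$ be the projection of $L^2(\gamma)$ onto the Hermite polynomials of degree $i$. If $\xi,\xi'\sim\gamma$ are jointly Gaussian with cross-covariance $\lambda I$, then Mehler's formula states that
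\begin{equation}\label{eq:mehler}
\E F(\xi)F'(\xi')=\sum_{i\ge0}\lambda^i\langle\Pi_iF,\Pi_iF'\rangle .
\end{equation}
We also use the identity $\|\Pi_i\nabla F\|_{L^2}^2=(i+1)\|\Pi_{i+1}F\|_{L^2}^2$, the Gaussian Poincar\'e inequality, and the concentration bound $\E e^{F(G)}\le e^{\E F(G)+\|\nabla F\|^2/2}$.

\section{A random-tree estimator for conditional simulation}\label{sec:alg}

Fix the observation and write $f=f(x,\cdot)$. The estimator has three steps.
\begin{enumerate}
\item Replace $f$ by $sf$ and expand $S^{sf}(y)$ in powers of $s$. Each coefficient is a sum of integrals indexed by trees.
\item Estimate each integral from values of $f$ and $\nabla f$ at correlated Gaussian points.
\item Extrapolate to $s=1$, and invert the resulting map.
\end{enumerate}

\subsection{Step 1: The tree expansion}
Let $\cT_k$ be the set of rooted ordered trees with $k$ leaves in which each internal vertex is of one of two types. A \emph{gradient vertex} has two children and coefficient $-1/2$. A \emph{trace vertex} has $m\ge2$ children and coefficient $(-1)^{m+1}/m$. Let $\kappa_\tau$ be the product of the coefficients in the tree $\tau$. Each tree has fewer than $2k$ vertices, so $\#\cT_k\le32^k$.

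Denote the root by $o$, the parent of $v$ by $v^-$, and the children of $v$ by $v_1,\dots,v_m$. Set $q_v=2$ if $v$ is a child of a trace vertex, and $q_v=1$ otherwise. Give each vertex a scale $\sigma_v\in(0,1]$, and put $a_v=\sqrt{1-\sigma_v^2}$. Starting from the leaves, define
\begin{equation}\label{eq:tree}
\begin{aligned}
g_v&=\begin{cases}
f&\text{at a leaf},\\
U_{v_1}\cdot U_{v_2}&\text{at a gradient vertex},\\
\tr(U_{v_1}\cdots U_{v_m})&\text{at a trace vertex},
\end{cases}\\
U_v(y)&=\sigma_v^{q_v}\,\E D^{q_v}g_v(a_vy+\sigma_vG).
\end{aligned}
\end{equation}
Write $S^{sf}=\id+\sum_{k\ge1}s^k\nabla u^{(k)}$ for small $s$. Substituting \eqref{eq:green} into \eqref{eq:MAseries} repeatedly gives
\begin{equation}\label{eq:coef}
\nabla u^{(k)}(y)=\sum_{\tau\in\cT_k}\kappa_\tau\int U_o(y)\,\nu(\mathrm{d}\sigma),\qquad \nu=\bigotimes_v\nu_{q_v}.
\end{equation}
Both the expansion and this formula are justified in Section~\ref{sec:theory}.

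\subsection{Step 2: Sampling a tree}
Estimating the vectors and matrices in \eqref{eq:tree} directly would lose a power of $d$ at every vertex. We avoid this by replacing each index contraction with a correlation between two noise vectors.

Join the two children of each gradient vertex by a \emph{link}. Join the children of each trace vertex by the $m$ links $v_1v_2,\dots,v_mv_1$. A non-root vertex $v$ then meets $q_v$ links. Given the scales and a number $\lambda\in(0,1/4)$, proceed as follows.
\begin{itemize}
\item Independently for each link $e$, draw a uniform sign $\epsilon_e$. Then draw two standard Gaussian vectors with cross-covariance $\epsilon_e\lambda I$, and give one to each end of $e$.
\item For $v\ne o$, let $G_v$ be the sum of the vectors given to $v$, divided by $\sqrt{q_v}$. Draw further independent vectors $G_o\sim\gamma$ and, for each leaf, $G_v'\sim\gamma$.
\item Put $y_o=a_oy+\sigma_oG_o$ and $y_v=a_vy_{v^-}+\sigma_vG_v$. At each leaf, put
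\[
\Delta_v=f(y_v)-f(a_vy_{v^-}+\sigma_vG_v').
\]
\end{itemize}
For $k\ge2$, the output is
\begin{equation}\label{eq:Uhat}
\widehat U^\lambda(y)=\sigma_o\Bigl(\prod_e\frac{\epsilon_e}{\lambda}\Bigr)\Bigl(\prod_vq_v\Bigr)\,\nabla_{y_o}\prod_{v\text{ leaf}}\Delta_v ,
\end{equation}
where the gradient is taken with all noise vectors fixed. For $k=1$, the output is $\sigma_o\nabla f(y_o)$. One sample takes at most $2k$ evaluations of $(f,\nabla f)$ and $O(k^2d)$ operations. We will show that its mean extends holomorphically to $\lambda=0$, where it equals $U_o(y)$.

\subsection{Step 3: Extrapolation and inversion}
Fix positive integers $K$, $M$ and $N$.

\paragraph{Scales.} For integers $p_v\ge0$, let $\mathsf B_p=\prod_v(2^{-p_v-1},2^{-p_v}]$. Define
\[
\delta_v=p_v-\max_ip_{v_i},\qquad \mathsf J(p)=\sum_v|\delta_v|,
\]
with $\delta_v=p_v$ at a leaf. We keep the boxes with $\mathsf J(p)\le M$. It is important to limit the jumps between scales: keeping all boxes with $\max_vp_v\le M$ would leave at least $M^k$ of them, which is too many.

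\paragraph{Correlations.} For $j=0,\dots,M$, let $\lambda_j=(1+j/M)/200$. The Lagrange weights for extrapolating to $\lambda=0$ are $\ell_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$.

\paragraph{Orders.} The power series in $s$ need not converge at $s=1$, so we reweight it. Let $\theta=r_0/2$, where $r_0$ comes from Proposition~\ref{prop:analytic}, and set
\begin{equation}\label{eq:phi}
\varphi(\zeta)=-\theta\log\bigl(1-(1-e^{-1/\theta})\zeta\bigr).
\end{equation}
Let $\omega_k$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^K$ in $\varphi^k$. Since $\varphi$ has non-negative coefficients and $\varphi(1)=1$, we have $\omega_k\in[0,1]$.

\medskip
Our estimator of $S^f(y)$ is
\begin{equation}\label{eq:Shat}
\widehat S(y)=y+\sum_{k=1}^K\omega_k\sum_{\tau\in\cT_k}\kappa_\tau\sum_{\mathsf J(p)\le M}\nu(\mathsf B_p)\sum_{j=0}^M\ell_j\,\overline U_{\tau,p,j}(y).
\end{equation}
Here $\overline U_{\tau,p,j}$ is the average of $N$ independent copies of $\widehat U^{\lambda_j}$. Each copy draws its scales from the normalized restriction of $\nu$ to $\mathsf B_p$.

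Finally, $\widehat T(z)$ is the result of $O(\log(1/\eta))$ steps of
\begin{equation}\label{eq:invert}
y^{0}=z,\qquad y^{i+1}=y^{i}-b^{-1}\bigl(\widehat S(y^{i})-z\bigr).
\end{equation}
Each step uses fresh randomness, and $b$ comes from Proposition~\ref{prop:analytic}.

\section{Theory for conditional simulation: Smooth likelihoods}\label{sec:theory}

All proofs are in the appendices. Our assumption is:
\begin{description}
\item[(S)] $f$ belongs to the class $\cF_L$ of $C^5$ functions on $\R^d$ with $\|D^jf\|\le L$ for $j=1,\dots,5$.
\end{description}
Here are two examples in which $L$ does not depend on $d$.

First, take a prior $\mathcal N(0,\Sigma)$ with $\tr\Sigma\le1$, and a negative log-likelihood $\Psi$ whose first five derivatives are bounded by $L$ as multilinear forms. The whitened potential $f(y)=\Psi(\Sigma^{1/2}y)$ satisfies $|D^jf|^2\le L^2(\tr\Sigma)^j$, so it lies in $\cF_L$. This is the setting of discretized Bayesian inverse problems \citep{stuart}, with cost measured in the Cameron--Martin norm.

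Second, let $g$ be any measurable function with $|g|\le1$. By Bessel's inequality, $f(y)=\E g(y+G)$ satisfies $|D^jf|\le\sqrt{j!}$, so it lies in $\cF_{11}$.

\begin{theorem}\label{thm:main}
For every $L>0$ there is a constant $C=C(L)$ with the following property. For every $\eta\in(0,1/2]$, the parameters of Section~\ref{sec:alg} can be chosen, depending only on $L$ and $\eta$, so that
\[
\E\,|\widehat T(z)-T^f(z)|^2\le\eta^2
\]
for all $d\ge1$, all $f\in\cF_L$ and all $z\in\R^d$. Computing $\widehat T(z)$ takes at most $\eta^{-C}$ evaluations of $(f,\nabla f)$ and $d\,\eta^{-C}$ further operations. The same holds for $\widehat S$ and $S^f$.
\end{theorem}

The random numbers do not depend on $f$ or $z$. They can therefore be drawn once and reused for every observation. Fubini's theorem then gives an amortized map, with no regularity assumption in $x$.

\begin{corollary}\label{cor:amortized}
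Assume \eqref{eq:model}, with $f$ measurable and $f(x,\cdot)\in\cF_L$ for $\mu_1$-a.e.\ $x$. Let $\widehat T_{\mathrm{CB}}(x,z)$ be the pair formed by $x$ and the output of the algorithm for $f(x,\cdot)$ at $z$. Then $\E\|\widehat T_{\mathrm{CB}}-\TCB\|^2_{L^2(\rho)}\le\eta^2$, and each evaluation has the cost stated in Theorem~\ref{thm:main}.
\end{corollary}

\begin{remark}
The result has two limitations. The exponent $C(L)$ grows very quickly with $L$. Also, \textbf{(S)} forces $|T^f(z)-z|\le L$, so for fixed $L$ it excludes targets that move all $d$ coordinates by an amount of order one.
\end{remark}

To prove Theorem~\ref{thm:main}, put $S_K=\id+\sum_{k\le K}\omega_k\nabla u^{(k)}$. At each point,
\[
\bigl(\E|\widehat S-S^f|^2\bigr)^{1/2}\le
\underbrace{|S_K-S^f|}_{(\mathsf{T1})}
+\underbrace{|\E\widehat S-S_K|}_{(\mathsf{T2})}
+\underbrace{\bigl(\E|\widehat S-\E\widehat S|^2\bigr)^{1/2}}_{(\mathsf{T3})}.
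\]
The next two propositions bound these terms under the extra assumption $f\in\cC$. No constant depends on that assumption, and we remove it by mollification.

\subsection{Convergence of $(\mathsf{T1})$}

\begin{prop}[Dimension-free analyticity]\label{prop:analytic}
There are $b\ge1$ and $r_0>0$, depending only on $L$, such that the following hold for all $f\in\cF_L\cap\cC$.
\begin{enumerate}
\item[(i)] For $s\in[0,1]$ we have $S^{sf}=\id+\nabla u_s$, where $\|\nabla u_s\|\le L$, $\|D^ju_s\|\le C$ for $2\le j\le5$, and $b^{-1}I\preceq I+D^2u_s\preceq bI$.
\item[(ii)] For each $y$, the function $s\mapsto\nabla u_s(y)$ extends holomorphically to the complex $r_0$-neighborhood of $[0,1]$, where its norm is at most $C$.
\item[(iii)] $(\mathsf{T1})\le Ce^{-cK}$ at every point.
\end{enumerate}
\end{prop}

Part (ii) is what allows $L$ to be large. It says that the behavior of the map near the Gaussian determines the map at $s=1$, at a rate that does not depend on $d$.

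\subsection{Convergence of $(\mathsf{T2})$ and $(\mathsf{T3})$}

\begin{prop}[Dimension-free sampling]\label{prop:tree}
Let $f\in\cF_L\cap\cC$, $\tau\in\cT_k$, $\sigma\in\mathsf B_p$ and $y\in\R^d$. There is a holomorphic function $\lambda\mapsto U^\lambda(y)$ on $\{|\lambda|<1/4\}$, with $U^0=U_o$, such that:
\begin{enumerate}
\item[(i)] $|U^\lambda(y)|\le C^k\,2^{-\mathsf J(p)/2}$;
\item[(ii)] for $\lambda\in[\frac1{200},\frac1{100}]$, we have $\E\widehat U^\lambda(y)=U^\lambda(y)$ and $\E|\widehat U^\lambda(y)|^2\le C^k$.
\end{enumerate}
Moreover, \eqref{eq:coef} holds, and at every point
\[
(\mathsf{T2})\le C^K2^{-M/4},\qquad(\mathsf{T3})\le C^{K+M}N^{-1/2}.
\]
Computing $\widehat S(y)$ takes at most $C^{K+M}N$ evaluations of $(f,\nabla f)$ and $C^{K+M}Nd$ operations.
\end{prop}

\subsection{The need for randomness}

\begin{prop}\label{prop:lower}
For every $L>0$ there are $\eta_0,c>0$ such that the following holds for all large $d$. Suppose that a deterministic algorithm returns $T^f(0)$ with error at most $\eta_0$ for every $f\in\cF_L$, using adaptively chosen evaluations of $f$ and its derivatives. Then it evaluates at no fewer than $e^{cd}$ points in the worst case.
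\end{prop}

\subsection{Estimation from joint samples}\label{sec:samples}

Suppose now that $f$ is unknown. Let $k_1$ be a measurable positive definite kernel on the observation space, with $k_1(x,x)\le1$ and a separable Hilbert space. Let $\Lambda\succeq0$ be a $d\times d$ matrix with $\tr\Lambda\le1$. Let $\mathcal K$ be the reproducing kernel Hilbert space of
\[
k_1(x,x')\exp\bigl(-\tfrac12(y-y')^\top\Lambda(y-y')\bigr).
\]

\begin{theorem}\label{thm:stat}
Assume \eqref{eq:model} with $\|f\|_{\mathcal K}\le R$, where $R$ and the kernel are known. From $n\ge16$ i.i.d.\ samples of $\mu$ one can build a randomized estimator with
\[
\E\|\widehat T_{\mathrm{CB}}-\TCB\|_{L^2(\rho)}^2\le Cn^{-1/2}.
\]
Training takes $O(n^2d^2)$ operations, and each evaluation takes at most $n^Cd^2$, counting a call to $k_1$ as one operation. The constant $C$ depends only on $R$.
\end{theorem}

The assumption concerns the likelihood alone. No regularity of the map is assumed.

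\section{Related work}

\paragraph{Estimation of conditional Brenier maps.}
Besides \citet{source}, we refer to the survey of \citet{survey}. \citet{divol} obtain statistical rates when the Brenier potential lies in a given function class, without polynomial-time guarantees in general. For triangular maps, \citet{zech} prove dimension-independent approximation rates for analytic densities whose dependence on successive coordinates decays. Our class is rotation invariant and has finite smoothness.

\paragraph{Computation of transport maps.}
\citet{vacher} obtain dimension-free exponents in the accuracy, but their smoothness requirement grows with $d$ and their constants may be exponential in $d$. \citet{taskesen} show that high-precision optimal transport is $\#$P-hard in general. For the entropic problem, \citet{clp} and \citet{imf} prove exponential convergence of idealized dynamics at sufficiently large regularization. Those dynamics take exact conditional expectations as given.

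\paragraph{Monte Carlo methods for nonlinear equations.}
Multilevel Picard methods have polynomial cost for semilinear equations \citep{hjk}. Branching representations \citep{branching} have been extended to fully nonlinear equations \citep{npp}, under integrability conditions that typically require a short time horizon. \citet{gs} solve a non-commutative version of \eqref{eq:MAseries} for small perturbations. Our treatment of large $L$, including the map \eqref{eq:phi}, follows the interpolation method of \citet{barvinok}. Isolating the first Hermite component by a signed mixture of noise operators is a classical device in the theory of $K$-convexity \citep{pisier}. Proposition~\ref{prop:lower} uses the fooling-function method of \citet{hnuw}.

\paragraph{Dimension-free regularity.}
\citet{fu} and \citet{bk} study \eqref{eq:MA} on Wiener space, the latter in Sobolev norms. \citet{kk} adapt the third-order computation of \citet{calabi} to optimal transport. Lipschitz bounds for Brenier maps under Lipschitz perturbations are studied by \citet{gwozdz}, and we claim no novelty for the Lipschitz bound in Proposition~\ref{prop:analytic}. Our proof combines the maximum principle arguments of \citet{calabi}, \citet{yau} and \citet{shi}, reflection coupling \citep{pw,eberle}, and the interpolation approach to Schauder estimates \citep{lunardi}. What we add is a chain of these estimates in Hilbert--Schmidt norms that ends in a dimension-free domain of analyticity, together with an estimator that can use it.

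\section{Conclusion}
For smooth perturbations of a Gaussian of any fixed size, conditional Brenier maps can be computed in randomized time that is linear in the dimension and polynomial in the accuracy. Three questions remain open. Can the exponent be made independent of $L$? Does a fully polynomial algorithm exist for all well-conditioned log-concave targets? Can the estimates be made uniform over the rescaled costs of \citet{source}?

\appendix

\section{Proof of Proposition~\ref{prop:analytic}}

Throughout this appendix, $f\in\cF_L\cap\cC$. Call a solution $u\in C^2$ of \eqref{eq:MA} \emph{admissible} if $\nabla u$ and $D^2u$ are bounded, $D^2u$ is uniformly H\"older continuous, and $I+D^2u$ is uniformly positive definite. These conditions are only qualitative. For such $u$, put
\[
H=I+D^2u,\qquad A=H^{-1},\qquad \cL w=\tr(AD^2w)-(y+\nabla u)\cdot\nabla w .
\]
Subscripts on $u$ and $f$ denote derivatives, and repeated indices are summed.

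The dimension drops out of all the estimates for one reason. Contracting two distinct tensors gives a tensor whose Hilbert--Schmidt norm is at most the product of their norms. In particular,
\begin{equation}\label{eq:HS}
|\tr(AM_1AM_2\cdots AM_m)|\le\|A\|_{\mathrm{op}}^m\,|M_1|\cdots|M_m|\qquad(m\ge2).
\end{equation}

\subsection{A priori estimates}

\begin{lemma}\label{lem:apriori}
Every admissible solution lies in $\cC$. It satisfies $\|\nabla u\|\le L$, $cI\preceq H\preceq CI$, and $\|D^ju\|\le C$ for $2\le j\le5$.
\end{lemma}

\begin{proof}
Apply the interior Schauder estimates on unit balls, first to difference quotients of \eqref{eq:MA} and then to its derivatives. This shows that $u$ is smooth and that each derivative grows at most polynomially.

We use the following maximum principle: if $V\in C^2$ has polynomial growth and $\cL V\ge V-C_0$, then $V\le C_0$. To prove it, take $\chi=M+(1+|y|^2)^p$. Choose $p$ so large that $V=o(\chi)$, and then $M$ so large that $\cL\chi\le\chi$. At a maximum point of $V-t\chi$, with $t>0$, we have $0\ge\cL(V-t\chi)\ge V-t\chi-C_0$. Now let $t\to0$.

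\emph{First derivatives.} Differentiating \eqref{eq:MA} along a unit vector $e$ gives $\cL u_e=u_e-f_e\ge u_e-L$. Hence $\|\nabla u\|\le L$.

\emph{Second derivatives.} Differentiating again gives
\begin{equation}\label{eq:LH}
\cL H_{ij}=\tr(A\,\partial_iH\,A\,\partial_jH)+(H^2-I-D^2f)_{ij}.
\end{equation}
Let $h_i$ be the eigenvalues of $H$, and define
\[
\Phi=\tr(H-I)-\log\det H=\sum_i(h_i-1-\log h_i),\qquad \Theta=\sum_i\frac{(h_i-1)^2}{h_i}.
\]
Then $0\le\Phi\le\Theta$. Since $h_i^{-1}\le\Theta+2$, we also have $|A-I|^2\le\Theta(\Theta+2)\le(\Theta+1)^2$. The first-order equation gives
\[
\cL\bigl(\tfrac12|\nabla u|^2\bigr)=\Theta+|\nabla u|^2-\nabla u\cdot\nabla f\ge\Theta-L^2 .
\]
By \eqref{eq:LH}, $\cL\log\det H=\tr[A(H^2-I-D^2f)]$. Since $(I-A)(H^2-I)\succeq0$, it follows that
\begin{equation}\label{eq:LPhi}
\begin{aligned}
\cL\Phi&=\sum_i\tr[(A\partial_iH)^2]+\tr[(I-A)(H^2-I-D^2f)]\\
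&\ge\sum_i\tr[(A\partial_iH)^2]-L(\Theta+1).
\end{aligned}
\end{equation}
The sum on the right is non-negative. Thus $V=\Phi+\frac{L+1}2|\nabla u|^2$ satisfies $\cL V\ge\Theta-C\ge V-C$, and so $\Phi\le C$. This gives $c\le h_i\le C$, and then $|D^2u|^2\le C\Phi\le C$.

From now on, write $\n_j=|D^ju|$. Inequality \eqref{eq:LPhi} becomes $\cL\Phi\ge c\,\n_3^2-C$.

\emph{Third derivatives.} A third differentiation gives
\begin{equation}\label{eq:L3}
\cL u_{ijk}=\sum_{\mathrm{cyc}}\tr(A\,\partial_{ij}H\,A\,\partial_kH)-2\tr(A\,\partial_iH\,A\,\partial_jH\,A\,\partial_kH)+R_{ijk}.
\end{equation}
The sum runs over the three cyclic permutations of $(i,j,k)$. The remainder $R_{ijk}=\sum_{\mathrm{cyc}}H_{ip}u_{pjk}-f_{ijk}$ has norm at most $C(1+\n_3)$.

Consider Calabi's quantity $\Gamma=A_{ii'}A_{jj'}A_{kk'}u_{ijk}u_{i'j'k'}$, which lies between $c\,\n_3^2$ and $C\n_3^2$. Compute $\cL\Gamma$ from \eqref{eq:LH} and \eqref{eq:L3}. The terms that contain $R$ or $H^2-I-D^2f$ contribute at least $-C(1+\n_3^2)$. The sum of the other terms is invariant under linear changes of coordinates, so we may evaluate it with $H=I$ at the given point. Put
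\[
Z_{ijkl}=u_{ijp}u_{klp},\qquad E=u_{ijkl}Z_{ijkl},\qquad P=|Z|^2,\qquad Q=Z_{ijkl}Z_{ikjl}.
\]
At that point $\partial_lA_{ij}=-u_{ijl}$, and $\cL A_{ij}=u_{ipq}u_{jpq}$ up to the terms already handled. The product rule gives five contributions:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $6E-4Q$, from $\cL$ acting on a factor $D^3u$;
\item $3P$, from $\cL$ acting on a factor $A$;
\item $2|D^4u|^2$, from one derivative on each factor $D^3u$;
\item $-12E$, from one derivative on a factor $A$ and one on a factor $D^3u$;
\item $6Q$, from one derivative on each of two factors $A$.
\end{itemize}
Let $\bar Z_{ijkl}=Z_{ijkl}+Z_{ikjl}+Z_{iljk}$, so that $|\bar Z|^2=3P+6Q$. The five contributions sum to
\[
2|D^4u|^2-6E+3P+2Q=2\bigl|D^4u-\tfrac12\bar Z\bigr|^2+\tfrac32P-Q .
\]
This is non-negative, because $Q\le P$ by Cauchy--Schwarz. Hence $\cL\Gamma\ge-C(1+\n_3^2)$. For a large $M=M(L)$, the function $V=\Gamma+M\Phi$ satisfies $\cL V\ge V-C$. Therefore $\n_3\le C$.

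\emph{Higher derivatives.} For $j\ge3$, differentiating \eqref{eq:MA} $j$ times expresses $\cL D^ju$ as a sum of boundedly many terms, each of one of three kinds:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\tr(AD^{j_1}H\cdots AD^{j_m}H)$, with $m\ge2$, all $j_i\ge1$, and $\sum_ij_i=j$;
\item a contraction of $D^iH$ with $D^{j-2-i}H$, where $0\le i\le j-2$;
\item $D^jf$.
\end{itemize}
We bound undifferentiated factors $A$ and $H$ in operator norm, and use \eqref{eq:HS}. This gives $|\cL D^3u|\le C(1+\n_4)$ and $|\cL D^4u|\le C(1+\n_4^2+\n_5)$. Since $\cL\n_j^2\ge c\,\n_{j+1}^2-2\n_j|\cL D^ju|$, we obtain
\[
\cL\n_3^2\ge c\,\n_4^2-C,\qquad \cL\n_4^2\ge c\,\n_5^2-C(1+\n_4^3).
\]
For $V=(M+\n_3^2)\,\n_4^2$ with $M\ge1$, it follows that
\[
\cL V\ge cM\n_5^2+c\,\n_4^4-C\n_4^2\n_5-CM(1+\n_4^3).
\]
For a large $M=M(L)$, the right side is at least $V-C$. Hence $\n_4\le C$.

Finally, let $j\ge5$ and suppose that $\n_3,\dots,\n_{j-1}$ are bounded. The same list of terms gives
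\[
\cL\n_{j-1}^2\ge c\,\n_j^2-C_j,\qquad \cL\n_j^2\ge-C_j(1+\n_j^2),
\]
where $C_j$ depends only on $j$ and $\|Df\|,\dots,\|D^jf\|$. The maximum principle for $\n_j^2+M\n_{j-1}^2$, with $M$ large, then bounds $\n_j$. For $j=5$ the bound depends only on $L$.
\end{proof}

\subsection{The linearized equation}

Fix an admissible $u$. Lemma~\ref{lem:apriori} gives $\|A-I\|\le C$ and $\|D^jA\|\le C$ for $j=1,2,3$. Let $P_t$ be the semigroup of the diffusion with generator $\cL$. Its coefficients lie in $\cC$. Hence $P_t$ preserves $\cC$, with bounds that are locally uniform in $t$, and $\partial_tP_tg=\cL P_tg$ for $g\in\cC$ \citep{kunita}.

\begin{lemma}\label{lem:semigroup}
For $g\in\cC$, $m\in\{0,1\}$, $m\le j\le3$ and $0<t\le1$,
\begin{equation}\label{eq:smooth}
\|D^jP_tg\|\le Ct^{-(j-m)/2}\|D^mg\|.
\end{equation}
The same holds for $j>3$, with a constant that depends on $j$ and $f$. Moreover, $\|DP_tg\|\le Ce^{-ct}\|Dg\|$ for all $t\ge0$.
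\end{lemma}

\begin{proof}
Assume $\|D^mg\|<\infty$, and put $v_j=|D^jP_tg|$. The commutator $(D^j\cL-\cL D^j)P_tg$ is a sum of contractions of derivatives of the coefficients with derivatives of $P_tg$. For $j\le3$, its norm is at most $C\sum_{i=1}^{j+1}v_i$, and it vanishes for $j=0$. Hence
\[
(\partial_t-\cL)v_j^2\le-c\,v_{j+1}^2+C\sum_{1\le i\le j}v_i^2\qquad(0\le j\le3).
\]
For a small $\vartheta=\vartheta(L)$, the bounded function $V=\sum_{j=m}^3(\vartheta t)^{j-m}v_j^2$ therefore satisfies $(\partial_t-\cL)V\le CV$ for $t\le1$. The parabolic maximum principle gives \eqref{eq:smooth}. The same argument applies at any higher order.

For the decay, choose $\kappa=\kappa(L)>0$ with $A\succeq\kappa I$, and let $\varsigma=(2A-\kappa I)^{1/2}$. The square root is Lipschitz in Hilbert--Schmidt norm on the matrices $\succeq\kappa I$. Thus $|\varsigma(y)-\varsigma(y')|\le C\min(1,|y-y'|)$. Realize the diffusion as
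\[
\mathrm{d}Y=-(Y+\nabla u(Y))\dd t+\sqrt\kappa\dd W+\varsigma(Y)\dd W'.
\]
Couple two copies by reflecting $W$ and sharing $W'$ until they meet, and let them move together afterwards. Before they meet, their distance $r$ has quadratic variation rate at least $4\kappa$. By It\^o's formula, its drift is at most
\[
-r+2L+\frac{|\varsigma(Y)-\varsigma(Y')|^2}{2r}\le\beta-r
\]
for some $\beta=\beta(L)$.

Define $\chi(0)=0$ and $\chi'(r)=1+e^{p(2\beta-r)}$, where $p=(2\beta+1)/(2\kappa)$. Then $\chi$ is concave and $r\le\chi(r)\le Cr$. The drift of $\chi(r)$ is at most $2\kappa\chi''+(\beta-r)\chi'$. This is at most $-1$ for $r\le2\beta$, and at most $-r/2$ for $r\ge2\beta$. In both cases it is at most $-c\chi(r)$. So the expected distance at time $t$ is at most $Ce^{-ct}$ times the initial distance, which proves the claim.
\end{proof}

For a tensor-valued $g\in\cC$, let $[g]$ be the infimum of the numbers $M$ with the following property: for every $r\in(0,1]$ there are $g_0,g_1\in\cC$ with
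\[
g=g_0+g_1,\qquad\|g_0\|\le Mr^{1/2},\qquad\|Dg_1\|\le Mr^{-1/2}.
\]
Put $\|g\|_*=\|g\|+[g]$. Clearly $[g]\le\|Dg\|$. Also, $|g(y)-g(y')|\le3[g]\,|y-y'|^{1/2}$ when $|y-y'|\le1$. For any bilinear product with $|g\star g'|\le|g|\,|g'|$, the decomposition
\[
g\star g'=(g_0\star g'+g_1\star g_0')+g_1\star g_1'
\]
shows that
\begin{equation}\label{eq:algebra}
\|g\star g'\|_*\le2\|g\|_*\|g'\|_* .
\end{equation}

\begin{lemma}\label{lem:schauder}
For scalar $g\in\cC$, the function $\mathcal Gg=\int_0^\infty(P_tg-P_tg(0))\dd t$ lies in $\cC$ and solves $-\cL\,\mathcal Gg=g+\mathrm{const}$. It satisfies
\[
\|\nabla\mathcal Gg\|_*+\|D^2\mathcal Gg\|_*\le C[g].
\]
\end{lemma}

\begin{proof}
For $t\le1$, split $g$ at $r=\sqrt t$. Apply \eqref{eq:smooth} to $g_0$ with $m=0$, and to $g_1$ with $m=1$. For $t\ge1$, use also the decay and the semigroup property. For $j=1,2,3$, this gives
\[
\|D^jP_tg\|\le C[g]\,t^{1/4-j/2}\quad(t\le1),\qquad\|D^jP_tg\|\le C[g]\,e^{-ct}\quad(t\ge1).
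\]
All higher derivatives decay exponentially too, so $w=\mathcal Gg$ lies in $\cC$. We have $\cL\int_0^TP_tg\dd t=P_Tg-g$, and $\|DP_Tg\|\to0$ as $T\to\infty$. This yields the equation.

Integration in $t$ gives $\|\nabla w\|+\|D^2w\|\le C[g]$, and hence $[\nabla w]\le C[g]$. To bound $[D^2w]$, split the time integral at $t=r^2$:
\[
\int_0^{r^2}\|D^2P_tg\|\dd t\le C[g]\,r^{1/2},\qquad\int_{r^2}^\infty\|D^3P_tg\|\dd t\le C[g]\,r^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Analytic continuation}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
Suppose that $u$ is an admissible solution for $s_0f$, where $s_0\in[0,1]$. The lemmas above apply, since $s_0f\in\cF_L$. If $\|D^2w\|$ is small, then $u+w$ solves \eqref{eq:MA} for $(s_0+\zeta)f$ exactly when
\begin{equation}\label{eq:local}
-\cL w=\zeta f-\tfrac12|\nabla w|^2+\sum_{m\ge2}\frac{(-1)^{m+1}}m\tr\bigl[(AD^2w)^m\bigr]+\text{const}.
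\end{equation}
We look for $w=\sum_{k\ge1}\zeta^kw_k$. Define $w_1=\mathcal Gf$ and, for $k\ge2$,
\begin{equation}\label{eq:recursion}
w_k=\mathcal G\Bigl(-\tfrac12\sum_{i+j=k}\nabla w_i\cdot\nabla w_j+\sum_{m\ge2}\frac{(-1)^{m+1}}m\sum_{k_1+\dots+k_m=k}\tr\prod_{i=1}^mAD^2w_{k_i}\Bigr).
\end{equation}
Let $b_k=\|\nabla w_k\|_*+\|D^2w_k\|_*$. We have $[f]\le L$ and $\|A-I\|_*\le C$. So Lemma~\ref{lem:schauder} and \eqref{eq:algebra} give
\[
b_1\le C,\qquad b_k\le\sum_{m\ge2}C^m\sum_{k_1+\dots+k_m=k}b_{k_1}\cdots b_{k_m}.
\]
Iterating bounds $b_k$ by a sum over ordered trees with $k$ leaves and fewer than $2k$ vertices. There are at most $16^k$ such trees, and each contributes at most $C^{3k}$. Hence $b_k\le C^k$.

There is thus $r_0=r_0(L)$ such that the series for $\nabla w$ and $D^2w$ converge in $\|\cdot\|_*$ for complex $|\zeta|\le r_0$, with sums of norm at most $C|\zeta|$. Decrease $r_0$ so that $\|AD^2w\|\le1/2$ there. For real $|\zeta|\le r_0$, the function $w$ solves \eqref{eq:local}, and $u+w$ is admissible.

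For $s_0=0$, the function $u=0$ is admissible. Steps of length $r_0$ therefore produce an admissible solution for every $s\in[0,1]$, and Lemma~\ref{lem:apriori} proves (i).

By uniqueness of the Brenier map, the series for $\nabla u_s(y)$ centered at two points of $[0,1]$ agree on the real part of the intersection of their discs. They therefore agree on the whole intersection. This proves (ii).

For (iii), let $R=(1-e^{-1-1/\theta})/(1-e^{-1/\theta})>1$. For $|\zeta|\le R$,
\[
-\theta\log2\le\operatorname{Re}\varphi(\zeta)\le1+\theta,\qquad|\operatorname{Im}\varphi(\zeta)|\le\pi\theta/2 .
\]
So $\varphi(\zeta)$ lies at distance less than $2\theta=r_0$ from $[0,1]$. The function $\zeta\mapsto\nabla u_{\varphi(\zeta)}(y)$ is holomorphic on this disc and bounded by $C$. At $\zeta=1$ it equals $S^f(y)-y$, and its Taylor polynomial of degree $K$ equals $S_K(y)-y$. Cauchy's estimates give $(\mathsf{T1})\le CR^{-K}/(R-1)$.
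\end{proof}

\section{Remaining proofs from Section~\ref{sec:theory}}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
\emph{Definition of $U^\lambda$.} We work in complex $L^2(\gamma)$ with the bilinear pairing $\langle F,F'\rangle=\int FF'\dd\gamma$. In this proof, $|\cdot|$ also denotes the norm of this space and of its tensor powers. Put
\[
\mathsf R_\lambda=\sum_{i\text{ odd}}\lambda^{i-1}\Pi_i .
\]
We define scalar functions $g_v^\lambda$ recursively, starting from $g_v^\lambda=f$ at the leaves. For $v\ne o$, set
\begin{align*}
F_v(y)(\xi)&=g_v^\lambda(a_vy+\sigma_v\xi)&&\text{if }q_v=1,\\
F_v(y)(\xi,\xi')&=2\,g_v^\lambda\bigl(a_vy+\sigma_v(\xi+\xi')/\sqrt2\bigr)&&\text{if }q_v=2.
\end{align*}
In the second case, we view $F_v(y)$ as a Hilbert--Schmidt operator on $L^2(\gamma)$. At gradient and trace vertices respectively, set
\begin{equation}\label{eq:deform}
g_v^\lambda=\langle F_{v_1},\mathsf R_\lambda F_{v_2}\rangle,\qquad
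g_v^\lambda=\tr(F_{v_1}\mathsf R_\lambda\cdots F_{v_m}\mathsf R_\lambda).
\end{equation}
Finally, let
\[
U^\lambda(y)=\sigma_o\E\nabla g_o^\lambda(a_oy+\sigma_oG)=\E\bigl[G\,g_o^\lambda(a_oy+\sigma_oG)\bigr].
\]
At $\lambda=0$ we have $\mathsf R_0=\Pi_1$. By Gaussian integration by parts, $\E[F_v\,\xi]$ (if $q_v=1$) and $\E[F_v\,\xi\otimes\xi']$ (if $q_v=2$) both equal $\sigma_v^{q_v}\E D^{q_v}g^\lambda_v(a_vy+\sigma_vG)$. By induction, $g_v^0=g_v$ and $U^0=U_o$.

\emph{Proof of (i).} Write $\mathsf R_\lambda=\mathsf E\mathsf R'_\lambda\mathsf E$, where
\[
\mathsf E=\sum_{i\text{ odd}}2^{-i}\Pi_i,\qquad\mathsf R'_\lambda=\sum_{i\text{ odd}}4^i\lambda^{i-1}\Pi_i .
\]
For $|\lambda|<1/4$, the operator $\mathsf R'_\lambda$ is holomorphic in $\lambda$ and has norm at most $4$. The formulas \eqref{eq:deform} remain true with $\mathsf R'_\lambda$ in place of $\mathsf R_\lambda$ and $\widetilde F_v=\mathsf E^{\otimes q_v}F_v$ in place of $F_v$.

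Let $\alpha_v$ be the supremum over $y$ of the standard deviation of $g_v^\lambda(y+\sigma_vG)$. By the Poincar\'e inequality,
\begin{equation}\label{eq:alpha}
\alpha_v\le\min\bigl(\|g_v^\lambda\|,\;\sigma_v\|\nabla g_v^\lambda\|\bigr).
\end{equation}
The operator $\mathsf E$ annihilates constants and has norm $1/2$. It also satisfies
\[
|\mathsf E\nabla F|^2=\sum_{i\text{ odd}}4^{-i}(i+1)|\Pi_{i+1}F|^2\le\tfrac12\operatorname{Var}F .
\]
Since $\nabla_yF_v=(a_v\sqrt{q_v}/\sigma_v)\nabla_\xi F_v$, it follows that
\[
\|\widetilde F_v\|\le\alpha_v,\qquad\|D\widetilde F_v\|\le\alpha_v/\sigma_v .
\]
At a vertex with $m$ children, we therefore have
\[
\|g_v^\lambda\|\le4^m\prod_i\alpha_{v_i},\qquad\|\nabla g_v^\lambda\|\le\frac{m4^m}{\min_i\sigma_{v_i}}\prod_i\alpha_{v_i}.
\]
The same induction shows that $g_v^\lambda$ is $C^1$ in $y$. At internal vertices it is holomorphic in $\lambda$ with values in the bounded functions, so $U^\lambda(y)$ is holomorphic. By \eqref{eq:alpha},
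\[
\alpha_v\le8^m\min\Bigl(1,\frac{\sigma_v}{\min_i\sigma_{v_i}}\Bigr)\prod_i\alpha_{v_i}\le2\cdot8^m\,2^{-(\delta_v)_+}\prod_i\alpha_{v_i}.
\]
At a leaf, $\alpha_v\le L\sigma_v\le L2^{-\delta_v}$. Bessel's inequality now gives
\[
|U^\lambda(y)|\le\alpha_o\le C^k\,2^{-\sum_v(\delta_v)_+}.
\]
Each vertex has at most one parent, so $\sum_v\delta_v\ge0$. Hence $\sum_v(\delta_v)_+\ge\mathsf J(p)/2$, which proves (i).

\emph{Proof of (ii).} Let $\xi,\xi'$ be the two vectors on a link $e$. By \eqref{eq:mehler},
\[
\E\bigl[\tfrac{\epsilon_e}{\lambda}F(\xi)F'(\xi')\bigr]=\langle F,\mathsf R_\lambda F'\rangle .
\]
Distinct links are independent. Averaging over the links below a vertex therefore produces exactly the contractions \eqref{eq:deform}. The factors $q_v$ in \eqref{eq:Uhat} supply the factor $2$ in the definition of $F_v$. Averaging $\Delta_v$ over $G'_v$ subtracts a constant from $F_v$, which has no effect since $\mathsf R_\lambda1=0$. By induction from the leaves, for $k\ge2$,
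\[
\E\Bigl[\prod_e\frac{\epsilon_e}\lambda\prod_vq_v\prod_{v\text{ leaf}}\Delta_v\Bigm|y_o\Bigr]=g_o^\lambda(y_o).
\]
We may differentiate under the expectation because $f$ is Lipschitz. This gives $\E\widehat U^\lambda=U^\lambda$. The case $k=1$ is immediate.

For the second moment, the prefactor in \eqref{eq:Uhat} is at most $400^{2k}$ in absolute value, and $|\nabla_{y_o}\Delta_v|\le2L$. So it suffices to prove
\begin{equation}\label{eq:moment}
\E\prod_{v\text{ leaf}}(1+\Delta_v^2)\le C^k .
\end{equation}
Condition on all the signs. Reveal the Gaussian vectors one family of siblings at a time, starting at the root. Suppose that the current family contains $l$ leaves. Their vectors $(G_v,G_v')$ are jointly Gaussian with covariance at most $2I$, and are independent of what has been revealed. Each sum $\sum\pm\Delta_v$ over these leaves is a centered, $L\sqrt{2l}$-Lipschitz function of those vectors. Since $1+t^2\le e^t+e^{-t}$, Gaussian concentration bounds the conditional mean of their factors in \eqref{eq:moment} by $2^le^{2L^2l}$. Iterated conditioning proves \eqref{eq:moment}.

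\emph{Summation over scales.} The map $p\mapsto(\delta_v)_v$ is injective, since $p$ can be recovered from the leaves upward. Hence
\[
\sum_p2^{-\mathsf J(p)/4}\le\Bigl(\sum_{i\in\mathbb Z}2^{-|i|/4}\Bigr)^{2k}\le C^k .
\]
In particular, at most $C^k2^{M/4}$ boxes have $\mathsf J(p)\le M$. Since $\nu(\mathsf B_p)\le4^k$, part (i) gives
\begin{equation}\label{eq:scales}
\int\sup_\lambda\|U^\lambda\|\dd\nu\le C^k,\qquad\sum_{\mathsf J(p)>M}\int_{\mathsf B_p}\|U^0\|\dd\nu\le C^k2^{-M/4}.
\end{equation}

\emph{Proof of \eqref{eq:coef}.} The functions $u^{(k)}$ are the $w_k$ of \eqref{eq:recursion} at $s_0=0$. There $A=I$, and the derivatives of $\mathcal Gg$ are given by \eqref{eq:green}. We prove \eqref{eq:coef} together with its analogue for $D^2u^{(k)}$, in which $q_o=2$. In that case
\[
|U_o(y)|=\bigl|\E[(GG^\top-I)\,g_o(a_oy+\sigma_oG)]\bigr|\le\sqrt2\,\alpha_o .
\]
So in both cases the tree integrals converge absolutely in the uniform norm. For fixed $\sigma$, integration by parts shows that $g\mapsto\sigma^q\E D^qg(a\,\cdot+\sigma G)$ is bounded in that norm, so this operator commutes with the integrals. Both formulas now follow from \eqref{eq:recursion} by induction on $k$.

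\emph{The bounds on $(\mathsf{T2})$ and $(\mathsf{T3})$.} We have $|\ell_j|\le(2M)^M/(j!(M-j)!)$, and thus $\sum_j|\ell_j|\le(4e)^M$. Let $h$ be holomorphic on $\{|\lambda|<1/4\}$ and bounded by $1$. Its Taylor remainder beyond degree $M$ is at most $25^{-M}$ on $[0,1/100]$. Lagrange extrapolation is exact up to degree $M$, so
\[
\Bigl|h(0)-\sum_j\ell_jh(\lambda_j)\Bigr|\le(4e/25)^M\le2^{-M}.
\]
Combine this with (ii), \eqref{eq:coef} and \eqref{eq:scales}, and sum over the at most $C^K$ trees. The result is $(\mathsf{T2})\le C^K2^{-M/4}$.

The sum \eqref{eq:Shat} has at most $C^{K+M}$ terms, and each coefficient is at most $C^{K+M}$ in absolute value. By (ii), each average has standard deviation at most $C^KN^{-1/2}$. This gives the bounds on $(\mathsf{T3})$ and on the cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $f\in\cC$. Choose in turn $K=O(\log(1/\eta))$, $M=O(\log(1/\eta))$ and $N=\eta^{-O(1)}$, so that each of $(\mathsf{T1})$, $(\mathsf{T2})$ and $(\mathsf{T3})$ is at most $\eta/(6b)$. The implied constants depend only on $L$. Then $\widehat S$ has root mean square error at most $\eta/(2b)$ at every point, and it has the stated cost.

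By Proposition~\ref{prop:analytic}(i), the map $y\mapsto y-b^{-1}(S^f(y)-z)$ is a contraction with factor $1-b^{-2}$. Its fixed point is $T^f(z)$. Let $e_i$ be the root mean square error of $y^i$ in \eqref{eq:invert}. Since each step uses fresh randomness,
\[
e_0\le L,\qquad e_{i+1}\le(1-b^{-2})e_i+\frac{\eta}{2b^2}.
\]
Hence $e_i\le\eta$ after $O(\log(1/\eta))$ steps.

For a general $f\in\cF_L$, put $f_r(y)=\E f(y+rG)$, which lies in $\cF_L\cap\cC$. As $r\to0$, we have $(f_r,\nabla f_r)\to(f,\nabla f)$ uniformly. So the outputs of the algorithm converge when its random numbers are fixed. Normalize the potentials for $f_r$ to vanish at $0$. By Proposition~\ref{prop:analytic}(i), a subsequence converges locally in $C^2$ to a solution of \eqref{eq:MA} for $f$, with the same Hessian bounds. Along this subsequence, $S^{f_r}\to S^f$ and $T^{f_r}\to T^f$ pointwise. Fatou's lemma completes the proof.
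\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Run the algorithm on $f=0$, and let $y^1,\dots,y^m$ be the points at which it evaluates. Define
\[
\Omega=\{w:\ |w-y^i|^2\ge1.4\,d\text{ for all }i\},\qquad h(y)=\mathbb P(y+G\in\Omega).
\]
For large $d$, we have $h(y^i)\le1/4$ for all $i$. For $\sigma\in[0.9,1]$, Anderson's inequality and a union bound give
\[
\E[1-h(\sigma G)]\le m\,\mathbb P(1.81|G|^2\le1.4\,d)\le me^{-2cd},
\]
where $c>0$ is universal. Suppose that $m\le e^{cd}$.

Fix a smooth $\chi\colon[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Set $g(y)=\chi(h(y))\tanh y_1$. Since $|D^jh|\le\sqrt{j!}$, we have $g\in\cF_{L_0}\cap\cC$ for a universal $L_0$. Also, $g$ vanishes near every $y^i$.

By \eqref{eq:green}, the first coordinate of the coefficient $\nabla u^{(1)}(0)$ for $g$ is
\[
\int_0^1\E\bigl[G_1\tanh(\sigma G_1)\,\chi(h(\sigma G))\bigr]\,\nu_1(\mathrm{d}\sigma).
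\]
The integrand is non-negative. For $\sigma\ge0.9$, we have $\chi(h(\sigma G))=1$ with probability at least $1-3e^{-cd}$. So for large $d$ the integral is at least a universal $c_1>0$.

Proposition~\ref{prop:analytic}(ii) gives $|S^{sg}(0)|\ge c_1s-C_1s^2$ for small $s$, with $C_1$ universal. Fix a small $s=s(L)$ such that $sg\in\cF_L$ and $|S^{sg}(0)|\ge c_1s/2$. Since $S^{sg}$ is $b$-Lipschitz, $|T^{sg}(0)|\ge c_1s/(2b)$, whereas $T^0(0)=0$. The algorithm returns the same answer for $0$ and for $sg$. It therefore errs by at least $c_1s/(4b)$ on one of them. Any smaller $\eta_0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
\emph{The class.} Let $W\sim\mathcal N(0,\Lambda)$. For a polynomial $P$, the functional $g\mapsto P(\partial_y)g(x,y)$ on $\mathcal K$ has squared norm $k_1(x,x)\,\E|P(\mathrm iW)|^2$. If $\|g\|_{\mathcal K}\le R$, it follows that
\[
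|D_y^jg|^2\le R^2\,\E|W|^{2j}\le R^2(2j-1)!!\,.
\]
Thus $g(x,\cdot)\in\cF_L\cap\cC$ for all $x$, with $L=31R$.

\emph{Learning $f$.} We use score matching \citep{hyv,kef}, with the convex loss
\[
\mathsf s(g;x,y)=\tfrac12|\nabla_yg(x,y)|^2-\cL_0g(x,y).
\]
Integration by parts gives
\[
\E\,\mathsf s(g;X,Y)-\E\,\mathsf s(f;X,Y)=\tfrac12\|\nabla_yg-\nabla_yf\|_{L^2(\mu)}^2 .
\]
On the ball of radius $R$, the gradient of $\mathsf s$ in $\mathcal K$ has norm at most $R+\sqrt3+|\Lambda^{1/2}y|$. Its second moment is at most $C$, because $Y$ can be coupled to lie within distance $L$ of a standard Gaussian.

Run one pass of projected stochastic gradient descent on this ball, starting from $0$ with step $n^{-1/2}$. Let $\hat f$ be the average of the iterates. Its expected excess loss is at most $(R^2+C)/(2\sqrt n)$ \citep{njls}. Hence
\begin{equation}\label{eq:score}
\E\|\nabla_y\hat f-\nabla_yf\|_{L^2(\mu)}^2\le Cn^{-1/2}.
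\end{equation}
Each iterate is a sum of at most $n$ kernel sections, each multiplied by a quadratic polynomial in $y$. So training costs $O(n^2d^2)$, and an evaluation of $(\hat f,\nabla_y\hat f)$ costs $O(nd^2)$.

\emph{Stability.} For $g,h\in\cF_L\cap\cC$, we follow the argument of \citet{cordero}. Put $\Xi=S^h\circ T^g$. The matrix $D\Xi$ is a product of two positive definite matrices, so its eigenvalues are positive. A change of variables and Gaussian integration by parts give
\begin{align*}
\mathrm{KL}(\mu^g\|\mu^h)=\mathrm{KL}(\Xi_\sharp\gamma\|\gamma)
&=\int\Bigl(\tfrac12|\Xi-\id|^2+\tr(D\Xi-I)-\log\det D\Xi\Bigr)\dd\gamma\\
&\ge\tfrac12\|\Xi-\id\|^2_{L^2(\gamma)}.
\end{align*}
The map $T^h$ is $b$-Lipschitz, and $T^g=T^h\circ\Xi$. As a $b$-Lipschitz image of $\gamma$, the measure $\mu^h$ also satisfies a logarithmic Sobolev inequality. Therefore
\[
\|T^g-T^h\|_{L^2(\gamma)}^2\le2b^2\,\mathrm{KL}(\mu^g\|\mu^h)\le b^4\|\nabla g-\nabla h\|^2_{L^2(\mu^g)}.
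\]
Apply this with $g=f(x,\cdot)$ and $h=\hat f(x,\cdot)$, integrate over $x$, and use \eqref{eq:score}. The exact conditional Brenier map for $\hat f$ thus has risk at most $Cn^{-1/2}$. Finally, apply Corollary~\ref{cor:amortized} to $\hat f$ with $\eta=n^{-1/4}$.
\end{proof}

\end{document}
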